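# Optimal convergence rates of a Dykstra-type projection algorithm without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dykstra-type algorithm of Wang and Pong for projecting a point onto $\bigcap_{i=1}^\ell A_i^{-1}C_i$, where each $C_i$ is a $C^{1,\alpha}$-cone reducible closed convex set. Their rates require a relative interior condition and strict complementarity. We replace both conditions by the existence of a dual solution. Let $s$ be the singularity degree of the system describing the dual solutions, and put $Q=(1+1/\alpha)^{s+1}$. The primal and dual iterates converge linearly if $Q=2$. Otherwise they converge at the rates $O(t^{-Q/(2Q-4)})$ and $O(t^{-1/(Q-2)})$, respectively. For every $\alpha$ and $s$ with $Q>2$, these rates are attained by the classical Dykstra algorithm with two sets. The assumptions of Wang and Pong give $s=0$, and in that case we improve all of their sublinear exponents. The analysis rests on the fact that cone reducibility passes to tangent cones and therefore survives facial reduction.

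**Keywords.** Dykstra's projection algorithm, cone reducibility, facial reduction, Kurdyka–Łojasiewicz property, tight convergence rates

**MSC codes.** 90C25, 90C30, 90C46

## 1. Introduction

Let $C_i\subseteq\mathbb R^{m_i}$ be closed convex sets and $A_i\in\mathbb R^{m_i\times n}$ be nonzero matrices with $\bigcap_{i=1}^\ell A_i^{-1}C_i\ne\emptyset$. Given $\bar v\in\mathbb R^n$, the best approximation problem in multi-set split feasibility settings is

$$\min_{x\in\mathbb R^n}\ \tfrac12\|x-\bar v\|^2\quad\text{s.t.}\quad A_ix\in C_i,\quad i=1,\dots,\ell. \tag{1.1}$$

We denote its solution by $x^*$ and exclude the trivial case $x^*=\bar v$.

For $A_i=I$, the standard method is Dykstra's algorithm [6], which is block coordinate minimization of a dual objective $d$ [11, 12]. It converges linearly for polyhedral sets [8, 17]. For general sets with bounded dual iterates, the dual gap is $O(1/t)$ and the primal error is $O(t^{-1/2})$ [7, 20]. More recently, Pinto [22] derived rates from a modulus of regularity. Park [21] identified the worst-case contraction factor of the dual gap and characterized uniform contraction.

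The work closest to ours is that of Wang and Pong [26]. They extended the algorithm to (1.1) and analyzed it under three conditions:

- **(a)** each $C_i$ is $C^{1,\alpha}$-cone reducible for some $\alpha\in(0,1]$;
- **(b)** $\bigcap_i A_i^{-1}\operatorname{ri}C_i\ne\emptyset$;
- **(c)** $\bar v-x^*$ lies in the relative interior of the normal cone of the feasible set at $x^*$.

Condition (a) covers polyhedra, second-order and positive semidefinite cones, $p$-cones and $p$-norm balls. Their main result [26, Theorem 5.3] gives linear convergence for $\alpha=1$ and sublinear rates for $\alpha<1$. They also showed by an example that linear convergence can fail without the strict complementarity condition (c). Their theorem gives no rate in that situation.

In this paper we determine the exact worst-case rates under (a), assuming only that $d$ has a minimizer. The rates depend on $\alpha$ and on an integer $s\le n-1$, which counts facial reduction steps and vanishes under (b) and (c). With $Q=(1+1/\alpha)^{s+1}>2$, the exponents $\beta$ in the bounds $O(t^{-\beta})$ compare as follows.

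| Quantity | [26], under (a)–(c), $\alpha<1$ | Theorem 5.2, $s=0$, $\alpha<1$ | Theorem 5.2, any $s$ |
|---|---|---|---|
| primal error | $\frac{\alpha^2}{2(1-\alpha)}$ | $\frac{1+\alpha}{2(1-\alpha)}$ | $\frac{Q}{2(Q-2)}$ |
| dual gap | $\frac{\alpha}{1-\alpha}$ | $\frac{1+\alpha}{1-\alpha}$ | $\frac{Q}{Q-2}$ |
| dual error | $\frac{\alpha^2}{2(1-\alpha)}$ | $\frac{\alpha}{1-\alpha}$ | $\frac1{Q-2}$ |

For $\alpha=1/2$, for instance, the primal rate under (a)–(c) improves from $t^{-1/4}$ to $t^{-3/2}$. Moreover, the dual error in the sublinear case of [26] is the distance to the solution set, whereas we prove convergence to a point. There are three main contributions.

- **Removing (c).** We show that tangent cones of cone reducible sets are again cone reducible. Hence (a) controls every step of facial reduction, and $d$ has Kurdyka–Łojasiewicz (KL) exponent $1-1/Q$ at its minimizers.
- **Removing (b).** In [26], this condition makes the dual solution set compact modulo a subspace. We prove instead an error bound on whole sublevel sets whose constant grows linearly with the norm, and deduce that the dual iterates are bounded. If no dual solution exists, there may be no polynomial rate (Example 5.5).
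- **Optimality.** For each $(\alpha,s)$ with $Q>2$, a single instance attains all three rates along the whole sequence (Theorem 5.4).

Error bounds based on facial reduction [5] originate with Sturm [25]. They were developed for other cones by Lourenço [15] and by Lindstrom, Lourenço and Pong [13, 14], and applied to alternating projections in [10]. We follow this scheme. Its one-step estimates are usually verified cone by cone (see also [9]), while here they all follow from (a). Iterated tangent cones were used to study facial structure in [24], and the growth of error bound constants for semidefinite systems is studied in [19].

Sections 2 and 3 collect background and describe the algorithm. The error bounds are proved in section 4, and the upper and lower rate estimates in section 5.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(x,\rho)$ for closed balls. For a nonempty closed convex set $C$, we denote by $\delta_C$, $\sigma_C$, $\operatorname{Proj}_C$, $\mathcal T_C(w)$ and $\mathcal N_C(w)=\mathcal T_C(w)^\circ$ its indicator function, support function, projection, tangent cone and normal cone. The letter $c$ denotes a positive constant that may change from line to line. It never depends on the variable point or on the iteration counter.

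A map is $C^{1,\alpha}$ if it is differentiable with locally $\alpha$-Hölder derivative. This class is closed under composition and under taking local inverses of maps with invertible derivative.

**Definition 2.1** ([26, Definition 4.1]; see [4] for the $C^2$ case). A closed set $C$ is *$C^{1,\alpha}$-cone reducible at $\hat w\in C$* if there are an open neighborhood $U$ of $\hat w$, a pointed closed convex cone $K$ in a Euclidean space $\mathbb Y$, and a $C^{1,\alpha}$ map $\Xi:U\to\mathbb Y$ such that $\Xi(\hat w)=0$, the derivative $\Xi'(\hat w)$ is surjective, and $C\cap U=\Xi^{-1}(K)$. The set is *$C^{1,\alpha}$-cone reducible* if this holds at each of its points.

Throughout, we put
$$q:=1+1/\alpha\ge2.$$

Closed convex sets $E_1,\dots,E_k$ with a common point are *boundedly linearly regular* if on each bounded set there is a $c$ with
$$\operatorname{dist}\Big(y,\bigcap_jE_j\Big)\le c\sum_j\operatorname{dist}(y,E_j).$$
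For affine sets this inequality holds globally. We also use the following criterion.

**Lemma 2.2** ([2, Corollary 3]). *If some point of $\bigcap_jE_j$ lies in the relative interior of every nonpolyhedral $E_j$, then $E_1,\dots,E_k$ are boundedly linearly regular.*

## 3. The Dykstra-type projection algorithm and its dual problem

Let $A^T=[A_1^T\ \cdots\ A_\ell^T]$ and $D=C_1\times\dots\times C_\ell$. For $y=(y_1,\dots,y_\ell)$, the dual objective is
$$d(y)=g(y)+\sigma_D(y),\qquad g(y)=\tfrac12\|A^Ty-\bar v\|^2-\tfrac12\|\bar v\|^2,$$
and we write $d^*=\inf d$.

**Algorithm 3.1** ([26]). Set $\gamma_i=\|A_i\|^2$, $y^0=0$ and $x^0=\bar v$. For $t=0,1,\dots$, put $x_0^{t+1}=x^t$ and compute, for $i=1,\dots,\ell$,
$$\begin{aligned}
y_i^{t+1}&=y_i^t+\gamma_i^{-1}\big[A_ix_{i-1}^{t+1}-\operatorname{Proj}_{C_i}(\gamma_iy_i^t+A_ix_{i-1}^{t+1})\big],\\
x_i^{t+1}&=x_{i-1}^{t+1}-A_i^T(y_i^{t+1}-y_i^t).
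\end{aligned}$$
Then set $x^{t+1}=x_\ell^{t+1}$.

When all $A_i=I$, this is the classical Dykstra algorithm. We abbreviate
$$\Delta_t=d(y^t)-d^*,\qquad a_t=\|y^{t+1}-y^t\|.$$

**Proposition 3.2.** *We have $d^*=-\frac12\|x^*-\bar v\|^2$ and $x^t=\bar v-A^Ty^t$. Moreover, for all $t\ge0$,*
$$a_t^2\le c(\Delta_t-\Delta_{t+1}),\qquad \operatorname{dist}(0,\partial d(y^{t+1}))\le c\,a_t. \tag{3.1}$$

*Proof.* The formula for $x^t$ follows from the updates. The formula for $d^*$ and the first inequality are [26, Propositions 3.1 and 3.2(ii)], which need no constraint qualification.

Let $\tilde y=(y_1^{t+1},\dots,y_{i-1}^{t+1},y_i^t,\dots,y_\ell^t)$. By [26, Appendix A], the $i$th update is $y_i^{t+1}=\operatorname{prox}_{\gamma_i^{-1}\sigma_{C_i}}(y_i^t-\gamma_i^{-1}\nabla_ig(\tilde y))$. Hence
$$\nabla_ig(y^{t+1})-\nabla_ig(\tilde y)-\gamma_i(y_i^{t+1}-y_i^t)\in\nabla_ig(y^{t+1})+\partial\sigma_{C_i}(y_i^{t+1}).$$
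The left side has norm at most $(\|A\|^2+\gamma_i)a_t$, which gives the second inequality. ∎

Put $N=\mathcal N_D(Ax^*)$, $\bar b=\bar v-x^*$ and
$$\psi(y)=\sigma_D(y)-\langle Ax^*,y\rangle.$$
The function $\psi$ is nonnegative and positively homogeneous, and its zero set is $N$. For $b\in\mathbb R^n$ define
$$\phi_b(y)=\tfrac12\|A^Ty-b\|^2+\psi(y),\qquad L_b=\{y:A^Ty=b\},\qquad S_b=N\cap L_b.$$
Expanding the square and using Proposition 3.2 gives
$$d-d^*=\phi_{\bar b},\qquad \operatorname{Argmin}d=S_{\bar b},\qquad \tfrac12\|x^t-x^*\|^2\le\Delta_t; \tag{3.2}$$
compare [20, Proposition 2.2]. Thus the minimizers of $d$ are exactly the Lagrange multipliers of (1.1).

## 4. Error bounds and $C^{1,\alpha}$-cone reducible sets

### 4.1. Tangent cones of $C^{1,\alpha}$-cone reducible sets

Part (i) of the next lemma is a global, homogeneous form of an estimate in the proof of [26, Theorem 4.3]. Part (ii) allows us to apply it repeatedly.

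**Lemma 4.1.** *Let $C$ be a $C^{1,\alpha}$-cone reducible closed convex set and let $\hat w\in C$.*

*(i) There is $c>0$ such that, for all $y$,*
$$\operatorname{dist}(y,\mathcal N_C(\hat w))^q\le c\,\|y\|^{q-1}\big(\sigma_C(y)-\langle\hat w,y\rangle\big).$$

*(ii) The cone $\mathcal T_C(\hat w)$ is $C^{1,\alpha}$-cone reducible at each of its points.*

*Proof.* Take $U$, $\Xi$ and $K$ from Definition 2.1. Let $J=\Xi'(\hat w)$, let $J^\dagger$ be a right inverse of $J$, and set
$$T=\{u:Ju\in K\},\qquad \Phi(w)=J^\dagger\Xi(w)+(I-J^\dagger J)(w-\hat w).$$
Then $\Phi(\hat w)=0$, $\Phi'(\hat w)=I$ and $J\Phi=\Xi$. So $\Phi$ has a $C^{1,\alpha}$ local inverse $\Psi:O\to U$ on a small open ball $O$ about $0$. For some $\beta>0$ and all $u\in O$,
$$\Psi(u)\in C\iff u\in T,\qquad \|\Psi(u)-\hat w-u\|\le\beta\|u\|^{1+\alpha}. \tag{4.1}$$
Since $\Psi$ is a diffeomorphism with $\Psi'(0)=I$ and $T$ is a closed convex cone, $\mathcal T_C(\hat w)=T$. By enlarging $\beta$ we may assume $B(0,(2\beta)^{-1/\alpha})\subset O$.

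(i) By homogeneity it suffices to consider $\|y\|=1$ and $\rho:=\operatorname{dist}(y,T^\circ)\in(0,1]$. By Moreau's decomposition, $u=\operatorname{Proj}_T(y)/\rho$ is a unit vector in $T$ with $\langle y,u\rangle=\rho$. With $\tau=(\rho/(2\beta))^{1/\alpha}$, (4.1) yields
$$\sigma_C(y)-\langle\hat w,y\rangle\ge\langle y,\Psi(\tau u)-\hat w\rangle\ge\tau\rho-\beta\tau^{1+\alpha}=\tfrac12(2\beta)^{-1/\alpha}\rho^q.$$

(ii) Let $\hat u\in T$ and choose $\mu>0$ with $\mu\hat u\in O$. Let $\Xi_1$ and $K_1$ be given by Definition 2.1 for $C$ at the point $\Psi(\mu\hat u)\in C$. For $u$ near $\hat u$,
$$u\in T\iff\Psi(\mu u)\in C\iff\Xi_1(\Psi(\mu u))\in K_1.$$
The map $u\mapsto\Xi_1(\Psi(\mu u))$ is $C^{1,\alpha}$, vanishes at $\hat u$, and has surjective derivative there. ∎

### 4.2. Error bounds for the dual objective

Our standing assumption is the following.

**Assumption 4.2.** Each $C_i$ is $C^{1,\alpha}$-cone reducible for some common $\alpha\in(0,1]$, and $\operatorname{Argmin}d\ne\emptyset$.

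By taking products of the maps and cones in Definition 2.1, we see that $D$ is then $C^{1,\alpha}$-cone reducible.

**Definition 4.3.** Let $b\in A^TN$. A *chain of length $k\ge0$ for $b$* consists of cones $N=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_k$ and vectors $u_1,\dots,u_k\in\mathbb R^n$ such that
$$\langle u_j,b\rangle=0,\qquad Au_j\in F_{j-1}^\circ,\qquad F_j=F_{j-1}\cap\{Au_j\}^\perp.$$
The *singularity degree* $s$ is the least length of a chain for $\bar b$ whose last cone $F_s$ makes the pair $\{F_s,L_{\bar b}\}$ boundedly linearly regular.

Each $Au_j$ is orthogonal to $L_b$, so $F_j\cap L_b=S_b$ for all $j$. The usual singularity degree continues until $\operatorname{ri}F_k$ meets $L_{\bar b}$, and by Lemma 2.2 it is at least $s$. The next proposition adapts standard facial reduction arguments. Part (iii) follows the partial polyhedrality idea of [16].

**Proposition 4.4.** *(i) Each $b\in A^TN$ has a chain of length $k\le n$ with $\operatorname{ri}F_k\cap L_b\ne\emptyset$. If $\operatorname{Argmin}d\ne\emptyset$, then $s$ is well defined and $s\le n-1$.*

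*(ii) Conditions (b) and (c) of section 1 imply $\operatorname{Argmin}d\neq\emptyset$ and $s=0$.*

*(iii) Let $\nu_i$ be the largest number of members of a strictly decreasing sequence of nonpolyhedral faces of $\mathcal N_{C_i}(A_ix^*)$. If $\operatorname{Argmin}d\ne\emptyset$, then $s\le\sum_i\nu_i$.*

*Proof.* (i) The vectors of a chain are linearly independent. Indeed, if $u_j\in\operatorname{span}\{u_1,\dots,u_{j-1}\}$, then $Au_j\perp F_{j-1}$ and so $F_j=F_{j-1}$. Thus every chain has length at most $n$, and at most $n-1$ if $b\ne0$.

Take a longest chain and suppose that $\operatorname{ri}F_k\cap L_b=\emptyset$. Then $b\in A^TF_k\setminus\operatorname{ri}(A^TF_k)$ by [23, Theorem 6.6]. By [23, Theorem 11.6] there is a $u$ with $\langle Au,y\rangle\le\langle u,b\rangle$ for all $y\in F_k$, strictly for some $y$. Since $A^TF_k$ is a cone containing $b$, we have $\langle u,b\rangle=0$. So $u$ extends the chain, a contradiction. The claim on $s$ follows from Lemma 2.2 and $\bar b\ne0$.

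(ii) Under (b), the normal cone of the feasible set at $x^*$ is $A^TN$ [23, Theorem 23.9]. So (c) says $\bar b\in\operatorname{ri}(A^TN)=A^T\operatorname{ri}N$, and Lemma 2.2 applies.

(iii) Every cone in a chain is a product of faces of the cones $\mathcal N_{C_i}(A_ix^*)$. Given a chain for $\bar b$, write $F_k=P\times G$, where $P$ collects the polyhedral factors, and split $A$ accordingly. If $L_{\bar b}$ meets $P\times\operatorname{ri}G$, apply Lemma 2.2 to $L_{\bar b}$, $\{y:y_P\in P\}$ and $\{y:y_G\in G\}$. It shows that $\{F_k,L_{\bar b}\}$ is boundedly linearly regular.

Otherwise the polyhedron $\bar b-A_P^TP$ misses $\operatorname{ri}(A_G^TG)$. By [23, Theorem 20.2], it is separated from $A_G^TG$ by a hyperplane not containing $A_G^TG$. The suitably oriented normal $u$ satisfies $\langle Au,y\rangle\le\langle u,\bar b\rangle$ on $F_k$. As in (i), $\langle u,\bar b\rangle=0$, and the hyperplane passes through $0$. Hence $u$ extends the chain and strictly shrinks a nonpolyhedral factor. This can happen at most $\sum_i\nu_i$ times. ∎

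For example, $\nu_i=0$ for polyhedra and $p$-norm balls, and $\nu_i\le1$ for $p$-cones with $1<p<\infty$. For the positive semidefinite cone, $\nu_i=\max\{r-1,0\}$, where $r$ is the nullity of the matrix $A_ix^*$.

**Lemma 4.5.** *Suppose that Assumption 4.2 holds. Fix $b\in A^TN$, a chain of length $k$ for $b$, and $M>0$. Then there is $c>0$ such that*
$$\operatorname{dist}(y,F_k)+\operatorname{dist}(y,L_b)\le c\,(1+\|y\|)\,\phi_b(y)^{1/q^{k+1}}\quad\text{whenever }\phi_b(y)\le M.$$

*Proof.* By Lemma 4.1(ii), $F_0^\circ=\mathcal T_D(Ax^*)$ is $C^{1,\alpha}$-cone reducible. Since $F_j=\mathcal N_{F_{j-1}^\circ}(Au_j)$, the cone $F_j^\circ$ is a tangent cone of $F_{j-1}^\circ$. By induction, every $F_j^\circ$ is $C^{1,\alpha}$-cone reducible. The support function of $F_{j-1}^\circ$ vanishes on $F_{j-1}$, so Lemma 4.1(i) at the point $Au_j$ gives
$$\operatorname{dist}(z,F_j)^q\le c\,\|z\|^{q-1}|\langle Au_j,z\rangle|\qquad\text{for all }z\in F_{j-1}. \tag{4.2}$$

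Let $\epsilon=\phi_b(y)\le M$ and $R=1+\|y\|$. Since $q\ge2$,
$$\|A^Ty-b\|\le\sqrt{2\epsilon}\le c\,\epsilon^{1/q^j}\qquad\text{for }1\le j\le k+1. \tag{4.3}$$
This bounds $\operatorname{dist}(y,L_b)$ as required.

We now show by induction that $\operatorname{dist}(y,F_j)\le cR\epsilon^{1/q^{j+1}}$. For $j=0$, apply Lemma 4.1(i) to $D$ at $Ax^*$ and use $\psi(y)\le\epsilon$. Assume the bound for $j-1$ and put $z=\operatorname{Proj}_{F_{j-1}}(y)$. Then $\|z\|\le R$. Using $\langle u_j,b\rangle=0$ and (4.3), we get
$$|\langle Au_j,z\rangle|\le\|Au_j\|\,\|z-y\|+\|u_j\|\,\|A^Ty-b\|\le cR\epsilon^{1/q^j}.$$
By (4.2), $\operatorname{dist}(z,F_j)\le cR\epsilon^{1/q^{j+1}}$. Adding $\|y-z\|\le cR\epsilon^{1/q^j}$ and using $\epsilon\le M$ completes the induction. ∎

**Theorem 4.6** (Error bounds for $d$). *Suppose that Assumption 4.2 holds. Let $Q=q^{s+1}$ and $M>0$.*

*(i) For each bounded set $Y$ there is $c>0$ such that*
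$$\operatorname{dist}(y,\operatorname{Argmin}d)\le c\,(d(y)-d^*)^{1/Q}\quad\text{whenever }y\in Y,\ d(y)\le d^*+M.$$

*(ii) There are $\mu\in(0,1)$ and $c>0$ such that*
$$\operatorname{dist}(y,\operatorname{Argmin}d)\le c\,(1+\|y\|)\,(d(y)-d^*)^{\mu}\quad\text{whenever }d(y)\le d^*+M.$$

*Proof.* Part (i) follows from (3.2), the definition of $s$ and Lemma 4.5.

For (ii), put $\nu=q^{-(n+1)}$. We first claim that for each $b\in A^TN$ and $M'>0$ there is a $c$ with
$$\operatorname{dist}(y,S_b)\le c\,(1+\|y\|)^2\phi_b(y)^\nu\quad\text{whenever }\phi_b(y)\le M'. \tag{4.4}$$
Take the chain from Proposition 4.4(i). Choose $\hat y\in\operatorname{ri}F_k\cap L_b$ and $\rho>0$ with $B(\hat y,\rho)\cap\operatorname{span}F_k\subseteq F_k$.

Let $\epsilon_1=\operatorname{dist}(y,F_k)+\operatorname{dist}(y,L_b)$, and let $y'$ be the projection of $y$ onto the affine set $L_b\cap\operatorname{span}F_k$. Then
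$$\|y-y'\|\le c\epsilon_1,\qquad\|y'-\hat y\|\le\|y-\hat y\|,\qquad\epsilon_2:=\operatorname{dist}(y',F_k)\le c\epsilon_1.$$
With $z=\operatorname{Proj}_{F_k}(y')$, the choice of $\rho$ gives
$$\rho y'+\epsilon_2\hat y=\rho z+\big[\epsilon_2\hat y+\rho(y'-z)\big]\in F_k.$$
Hence $y''=(\rho y'+\epsilon_2\hat y)/(\rho+\epsilon_2)$ belongs to $F_k\cap L_b=S_b$, and $\|y'-y''\|\le\rho^{-1}\epsilon_2\|y-\hat y\|$. Thus $\operatorname{dist}(y,S_b)\le c(1+\|y\|)\epsilon_1$. Lemma 4.5 and $k\le n$ now give (4.4).

Let $d(y)\le d^*+M$ and $R=1+\|y\|$. We apply (4.4) twice. With $b=\bar b$, it gives
$$R^{-1}\operatorname{dist}(y,S_{\bar b})\le cR\,(d(y)-d^*)^\nu. \tag{4.5}$$
Next, $\|A^Ty\|\le\|\bar b\|+\sqrt{2M}$ and $\psi(y)\le M$, so $\phi_0(y/R)\le c/R$. Applying (4.4) with $b=0$ at the point $y/R$ gives $\operatorname{dist}(y/R,S_0)\le cR^{-\nu}$. Fix $\bar y\in S_{\bar b}$. Since $S_0$ is a cone and $\bar y+S_0\subseteq S_{\bar b}$,
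$$R^{-1}\operatorname{dist}(y,S_{\bar b})\le R^{-1}\|\bar y\|+\operatorname{dist}(y/R,S_0)\le cR^{-\nu}. \tag{4.6}$$
Multiply (4.5), raised to the power $\nu/(1+\nu)$, by (4.6), raised to the power $1/(1+\nu)$. The powers of $R$ on the right cancel, and (ii) follows with $\mu=\nu^2/(1+\nu)$. ∎

By convexity,
$$d(y)-d^*\le\operatorname{dist}(0,\partial d(y))\operatorname{dist}(y,\operatorname{Argmin}d). \tag{4.7}$$
So Theorem 4.6(i) gives $(d(y)-d^*)^{1-1/Q}\le c\operatorname{dist}(0,\partial d(y))$ on bounded subsets of sublevel sets. In other words, $d$ has KL exponent $1-1/Q$ at every minimizer. For $s=0$ this is the exponent $1/(1+\alpha)$ found in [26].

## 5. Convergence rate analysis

### 5.1. Convergence rates without strict complementarity

The next lemma is the basic step of the KL argument of Attouch and Bolte [1], with a variable weight $R_t$. The weight will let us prove boundedness rather than assume it.

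**Lemma 5.1.** *Let $\mu\in(0,1)$ and $R_t>0$. Suppose that $\operatorname{dist}(y^t,\operatorname{Argmin}d)\le cR_t\Delta_t^\mu$ for all $t$. Then, for all $t\ge1$,*
$$\Delta_t^{1-\mu}\le cR_ta_{t-1},\qquad 2a_t\le a_{t-1}+cR_t(\Delta_t^\mu-\Delta_{t+1}^\mu). \tag{5.1}$$

*Proof.* If $\Delta_t=0$, then $a_t=0$ and $\Delta_{t+1}=0$ by (3.1), and both claims hold. Let $\Delta_t>0$. By (4.7) and (3.1), $\Delta_t\le ca_{t-1}R_t\Delta_t^\mu$, which is the first claim. By concavity, $\Delta_t-\Delta_{t+1}\le\mu^{-1}\Delta_t^{1-\mu}(\Delta_t^\mu-\Delta_{t+1}^\mu)$. Together with (3.1), this gives
$$a_t^2\le a_{t-1}\cdot cR_t(\Delta_t^\mu-\Delta_{t+1}^\mu).$$
The second claim follows from the arithmetic–geometric mean inequality. ∎

**Theorem 5.2** (Convergence rates). *Suppose that Assumption 4.2 holds. Let $s$ be the singularity degree and $Q=(1+1/\alpha)^{s+1}$. Then the iterates of Algorithm 3.1 satisfy $\sum_t\|y^{t+1}-y^t\|<\infty$, and $y^t$ converges to some $y^*\in\operatorname{Argmin}d$. Moreover:*

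*(i) If $Q=2$, that is, $\alpha=1$ and $s=0$, then $\|x^t-x^*\|$, $d(y^t)-d^*$ and $\|y^t-y^*\|$ are $O(\theta^t)$ for some $\theta\in(0,1)$.*

*(ii) If $Q>2$, then there is $c>0$ such that, for all $t\ge1$,*
$$\|x^t-x^*\|\le c\,t^{-\frac{Q}{2(Q-2)}},\qquad d(y^t)-d^*\le c\,t^{-\frac Q{Q-2}},\qquad\|y^t-y^*\|\le c\,t^{-\frac1{Q-2}}.$$

*Proof.* By (3.1), $\Delta_t$ is nonincreasing. So Theorem 4.6 applies to all iterates with $M=\Delta_0$.

*Boundedness.* By Theorem 4.6(ii), (5.1) holds with $R_t=1+\|y^t\|$. Put $W_t=R_t+a_{t-1}$ for $t\ge1$. Then
$$W_{t+1}\le R_t+2a_t\le W_t\big[1+c(\Delta_t^\mu-\Delta_{t+1}^\mu)\big].$$
Hence $W_t\le W_1\exp(c\Delta_1^\mu)$, and $\{y^t\}$ is bounded.

*Convergence.* By Theorem 4.6(i), (5.1) now holds with $R_t=1$ and $\mu=1/Q$. Summing its second inequality gives
$$\sum_{k\ge t}a_k\le a_{t-1}+c\Delta_t^{1/Q}\le c\Delta_{t-1}^{1/Q}. \tag{5.2}$$
In the last step we used $a_{t-1}\le c\Delta_{t-1}^{1/2}$ and $Q\ge2$. So $y^t$ converges to some $y^*$, with $\|y^t-y^*\|\le c\Delta_{t-1}^{1/Q}$.

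Put $\beta=1-2/Q$. The first inequality in (5.1), together with (3.1), gives a constant $c_1>0$ such that
$$\Delta_t^{1+\beta}\le c_1(\Delta_{t-1}-\Delta_t). \tag{5.3}$$
Thus $\Delta_t\to0$, and $y^*\in\operatorname{Argmin}d$ by lower semicontinuity. In view of (3.2) and (5.2), it remains to estimate $\Delta_t$.

*Case 1: $Q=2$.* Here (5.3) reads $\Delta_t\le\frac{c_1}{1+c_1}\Delta_{t-1}$.

*Case 2: $Q>2$.* We may assume that $\Delta_t>0$ for all $t$. If $\Delta_{t-1}\le2\Delta_t$, then by (5.3),
$$\Delta_t^{-\beta}-\Delta_{t-1}^{-\beta}\ge\beta\Delta_{t-1}^{-1-\beta}(\Delta_{t-1}-\Delta_t)\ge\beta\,2^{-1-\beta}/c_1.$$
Otherwise $\Delta_t^{-\beta}-\Delta_{t-1}^{-\beta}\ge(2^\beta-1)\Delta_0^{-\beta}$. Summing these bounds gives $\Delta_t\le ct^{-1/\beta}=ct^{-Q/(Q-2)}$. ∎

**Remark 5.3.** By Proposition 4.4(ii), Theorem 5.2 contains [26, Theorem 5.3] and improves its sublinear exponents. Wang and Pong had observed that their estimate of the dual gap differs from the standard KL rate for bounded sequences.

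Proposition 4.4(iii) also gives rates that need no information about $\bar v$ beyond the existence of a multiplier. Suppose, for example, that one $C_i$ is a second-order cone and the others are polyhedra or Euclidean balls. Then $Q\le4$, so $\|x^t-x^*\|=O(1/t)$ and $\|y^t-y^*\|=O(t^{-1/2})$. The dual rate computed in [26, Example 5.1] is therefore the worst possible in this class.

### 5.2. Tightness of the rates

We now show that no exponent in Theorem 5.2(ii) can be improved on the class of problems with given $\alpha$ and $s$. The nested constraints in the construction are modelled on Sturm's example for semidefinite systems [25].

**Theorem 5.4** (Matching lower bounds). *Let $\alpha\in(0,1]$ and let $s\ge0$ be an integer with $Q=q^{s+1}>2$. There is an instance of (1.1) with $n=2s+3$, $\ell=2$ and $A_1=A_2=I$ that has the following properties.*

*(i) The set $C_1$ is $C^{1,\alpha}$-cone reducible, $C_2$ is a subspace meeting $\operatorname{int}C_1$, $d$ has a unique minimizer $y^*$, and the singularity degree is $s$.*

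*(ii) As $t\to\infty$, the iterates of Algorithm 3.1 satisfy*
$$\|x^t-x^*\|=\Theta\big(t^{-\frac Q{2(Q-2)}}\big),\qquad d(y^t)-d^*=\Theta\big(t^{-\frac Q{Q-2}}\big),\qquad\|y^t-y^*\|=\Theta\big(t^{-\frac1{Q-2}}\big).$$

*Proof.* **Step 1: the instance.** On $\mathbb R^2$, define
$$\Omega=\{(\xi,\eta):|1-\xi|^q+|\eta|^q\le1\},\qquad
\chi(\xi,\eta)=\begin{cases}\frac1q(|\xi|^q+|\eta|^q)&\text{if }\xi\ge|\eta|^{q/2},\\+\infty&\text{otherwise.}\end{cases}$$
Both are closed and convex. The inequalities $|1-\xi|^q\ge1-q\xi$ on $\mathbb R$ and $(1-\xi)^q\le1-\xi$ on $[0,1]$ give
$$|\eta|^q\le q\xi\ \text{ on }\Omega,\qquad(\eta^q,\eta)\in\Omega\ \text{ for }\eta\in[0,1]. \tag{5.4}$$
For $z=(z_0,\dots,z_s)\in(\mathbb R^2)^{s+1}$, let
$$h(z)=\chi^*(z_0)+\sum_{j=1}^s\sigma_\Omega(z_j),\qquad C_1=\{(r,z):r+h(z)\le0\},$$
where $\chi^*$ is the convex conjugate of $\chi$. Appendix A shows that $h$ is finite, that $h(0)=0$, and that $C_1$ is $C^{1,\alpha}$-cone reducible.

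Write vectors as $w=(\lambda,\zeta_0,\dots,\zeta_s)$ with $\zeta_j=(\xi_j,\eta_j)$, and let $e_\lambda,e_{\xi_j},e_{\eta_j}$ be the coordinate vectors. For $\lambda>0$,
$$\sigma_{C_1}(w)=\lambda h^*(\zeta/\lambda)=\lambda\chi(\zeta_0/\lambda)+\sum_{j=1}^s\delta_\Omega(\zeta_j/\lambda). \tag{5.5}$$
For $\lambda\le0$ and $w\ne0$, we have $\sigma_{C_1}(w)=+\infty$.

Put $u_j=e_{\eta_{j-1}}-e_{\xi_j}$ for $1\le j\le s$ and $e=e_{\eta_s}$. Set
$$C_2=V=\operatorname{span}\{e_\lambda,e_{\xi_0},u_1,\dots,u_s\},\qquad\bar v=e_\lambda+\varepsilon e,$$
where $\varepsilon\in(0,\frac12]$ is fixed in Step 4. Then $-e_\lambda\in V\cap\operatorname{int}C_1$. Also $e_\lambda\in\mathcal N_{C_1}(0)$ and $e\in V^\perp$, so $x^*=0$ and $\bar b=\bar v$.

By (5.5),
$$\mathcal N_{C_1}(0)=\{w:\lambda\ge0,\ \zeta_0=0,\ \zeta_j\in\lambda\Omega\text{ for }j\ge1\}.$$
By (5.4), the vectors $u_1,\dots,u_s$ form a chain for $\bar b$ with
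$$F_j=\{w\in\mathcal N_{C_1}(0):\zeta_0=\dots=\zeta_j=0\}\times V^\perp.$$
The last cone $F_s=\mathbb R_+e_\lambda\times V^\perp$ is polyhedral, so the singularity degree is at most $s$. Moreover, $\operatorname{Argmin}d=F_s\cap L_{\bar b}=\{(e_\lambda,\varepsilon e)\}$.

It now suffices to prove the three lower bounds. Theorem 5.2 then supplies the upper bounds and rules out a smaller singularity degree.

**Step 2: reduction to a proximal gradient iteration.** The algorithm reads
$$y_1^{t+1}=\operatorname{prox}_{\sigma_{C_1}}(\bar v-y_2^t),\qquad y_2^{t+1}=\operatorname{Proj}_{V^\perp}(\bar v-y_1^{t+1}).$$
Put $w^0=\bar v$ and $w^t=y_1^t$ for $t\ge1$. Then $y_2^t=\operatorname{Proj}_{V^\perp}(\bar v-w^t)$ for all $t\ge0$, and therefore
$$w^{t+1}=\operatorname{prox}_{\sigma_{C_1}}\big(w^t-\operatorname{Proj}_V(w^t-e_\lambda)\big).$$
This is the proximal gradient method with unit step for
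$$H(w)=\tfrac12\omega(w)^2+\sigma_{C_1}(w)\ge0,\qquad\text{where }\omega(w)=\|\operatorname{Proj}_V(w-e_\lambda)\|.$$
For $t\ge1$ we have $\|x^t\|=\omega(w^t)$ and $\Delta_t=H(w^t)$. The smooth part of $H$ is convex with 1-Lipschitz gradient. So the fundamental proximal gradient inequality [3, Theorem 10.16] gives, for all $w$ and $t\ge0$,
$$\|w^{t+1}-w\|^2+2H(w^{t+1})\le\|w^t-w\|^2+2H(w). \tag{5.6}$$
Taking $w=e_\lambda$ shows that $\|w^t-e_\lambda\|\le\varepsilon$ for all $t$.

**Step 3: two geometric estimates.** Let $\kappa=\min\{q,Q/2\}>1$. The constants in this step depend only on $q$ and $s$.

For $\tau\in(0,1]$, define $\hat w(\tau)$ by
$$\lambda=1,\qquad\eta_j=\tau^{q^{s-j}}\ (0\le j\le s),\qquad\xi_0=\tau^{Q/2},\qquad\xi_j=\eta_{j-1}\ (1\le j\le s).$$
Then $\xi_0=\eta_0^{q/2}$, $\xi_j=\eta_j^q$ for $j\ge1$, and $\omega(\hat w(\tau))=\xi_0$. By (5.4) and (5.5), for some $c_0>0$,
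$$\langle\hat w(\tau),e\rangle=\tau,\qquad H(\hat w(\tau))\le2\tau^Q,\qquad\|\hat w(\tau)-e_\lambda-\tau e\|\le c_0\tau^\kappa. \tag{5.7}$$

Next, let $w$ satisfy $H(w)<\infty$ and $\|w-e_\lambda\|\le\frac12$, and write $\omega=\omega(w)\le\frac12$. Then
$$|\lambda-1|\le\omega,\qquad|\xi_0|\le\omega,\qquad|\xi_j-\eta_{j-1}|\le\sqrt2\,\omega\quad(j\ge1).$$
By (5.4) and (5.5), $|\eta_0|\le c|\xi_0|^{2/q}$ and $|\eta_j|\le c|\xi_j|^{1/q}$ for $j\ge1$. Induction gives $|\eta_j|\le c\omega^{2/q^{j+1}}$ for $j\ge0$ and $|\xi_j|\le c\omega^{2/q^j}$ for $j\ge1$. Since $2\kappa/Q=\min\{2/q^s,1\}$, we obtain after enlarging $c_0$ that
$$|\langle w,e\rangle|\le c_0\,\omega(w)^{2/Q},\qquad\|w-e_\lambda-\langle w,e\rangle e\|\le c_0\,\omega(w)^{2\kappa/Q}. \tag{5.8}$$
These estimates apply to every $w^t$ with $t\ge1$.

**Step 4: the iterates move slowly.** Fix $\varepsilon\in(0,\frac12]$ so small that
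$$\varepsilon^{2-Q}\ge64,\qquad c_0\varepsilon^{\kappa-1}\le1/64.$$
Let $\tau_t=\langle w^t,e\rangle\le\varepsilon$. Call an index $t$ *aligned* if $\tau_t>0$ and $\|w^t-e_\lambda-\tau_te\|\le\tau_t/8$. The index $0$ is aligned.

Let $t$ be aligned, and put $\rho=\tau_t$ and $k=\lfloor\rho^{2-Q}/64\rfloor$. Then $k\ge1$ and $k\ge\rho^{2-Q}/128$. By (5.7), $\|w^t-\hat w(\rho)\|\le\rho/4$. Summing (5.6) with $w=\hat w(\rho)$ gives, for $0\le j\le k$,
$$\|w^{t+j}-\hat w(\rho)\|^2+2\sum_{i=1}^j\Delta_{t+i}\le\frac{\rho^2}{16}+4k\rho^Q\le\frac{\rho^2}8.$$
In particular,
$$\tau_{t+j}\ge\rho/2\qquad\text{for }0\le j\le k. \tag{5.9}$$
Since the dual gaps are nonincreasing, we also get
$$\omega(w^{t+k})^2\le2\Delta_{t+k}\le\frac{\rho^2}{8k}\le16\rho^Q.$$
By (5.8) and $2\kappa/Q\le1$,
$$\|w^{t+k}-e_\lambda-\tau_{t+k}e\|\le4c_0\rho^\kappa\le\rho/16\le\tau_{t+k}/8.$$
So $t+k$ is aligned.

Repeating this argument produces aligned indices $0=t_0<t_1<\cdots$ with $t_i-t_{i-1}\ge\tau_{t_{i-1}}^{2-Q}/128$. Let $i\ge1$ and $t_i\le t\le t_{i+1}$. Using (5.9) twice and $t\ge t_i-t_{i-1}$, we find
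$$\tau_t\ge\tfrac14\tau_{t_{i-1}}\ge\tfrac14(128\,t)^{-1/(Q-2)}.$$
Finally, $\|y^t-y^*\|\ge\tau_t$, while $\|x^t\|\ge(\tau_t/c_0)^{Q/2}$ by (5.8), and $\Delta_t\ge\frac12\|x^t\|^2$ by (3.2). These are the three lower bounds. ∎

The preprint [18] states that the dual objective grows quadratically under a Slater condition alone. Estimate (5.7), like [26, Example 5.1], shows that a further hypothesis is needed for that conclusion.

We end by showing that the existence of a dual solution cannot be omitted from Theorem 5.2.

**Example 5.5** (No polynomial rate without a dual solution). Let $n=\ell=1$, $A_1x=(x,0)$ and $\bar v=1$. Let $C_1$ be the epigraph of the $C^\infty$ convex function
$$\varphi(x)=\int_0^{|x|}\exp(-1/u)\,du.$$
Then $C_1$ is $C^{1,1}$-cone reducible and $x^*=0$. Since $A^TN=\{0\}$, the function $d$ has no minimizer.

Write $y^t=(1-x^t,-\lambda_t)$, so that $\lambda_0=0$. Iteration $t$ projects $(1,-\lambda_t)$ onto $C_1$. By induction, $\lambda_t\ge0$, the projection is the boundary point $(x^{t+1},\varphi(x^{t+1}))$, and
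$$\lambda_{t+1}=\lambda_t+\varphi(x^{t+1}),\qquad1-x^{t+1}=\lambda_{t+1}\varphi'(x^{t+1}).$$
The second equation forces $x^{t+1}\in(0,1]$, and the first then gives $\lambda_t\le t$. Hence $1-x^t\le t\exp(-1/x^t)$, and so
$$|x^t-x^*|\ge\min\Big\{\frac12,\frac1{\log(2t)}\Big\}\qquad\text{for all }t\ge1.$$

## Appendix A. Cone reducibility of the set in Theorem 5.4

The function $\chi$ grows superlinearly and has minimum value $0$. So $\chi^*$ is finite and $\chi^*(0)=0$. For $q\ge2$ we have the scalar inequality
$$(|a|^{q-2}a-|b|^{q-2}b)(a-b)\ge2^{2-q}|a-b|^q.$$
Together with the monotonicity of normal cones, it gives
$$\|\zeta-\zeta'\|^q\le c\,\langle z-z',\zeta-\zeta'\rangle\qquad\text{whenever }z\in\partial\chi(\zeta),\ z'\in\partial\chi(\zeta').$$
Thus $\partial\chi^*=(\partial\chi)^{-1}$ is single-valued and Hölder continuous with exponent $1/(q-1)=\alpha$. That is, $\chi^*$ is $C^{1,\alpha}$.

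Let $p=1+\alpha$, the conjugate exponent of $q$. Then $\sigma_\Omega(z_j)=z_{j,1}+\|z_j\|_p$, where $z_{j,1}$ is the first coordinate of $z_j$. This function is finite, vanishes at $0$, and is $C^{1,\alpha}$ away from $0$. Hence $h$ is finite and $h(0)=0$.

At interior points of $C_1$, Definition 2.1 holds with $\mathbb Y=\{0\}$. At a boundary point $(\hat r,\hat z)$, let $\mathcal J=\{j\ge1:\hat z_j=0\}$ and define
$$\Xi(r,z)=\Big(r+h(z)-\sum_{j\in\mathcal J}\|z_j\|_p,\ (z_j)_{j\in\mathcal J}\Big),\qquad
K=\Big\{\big(\rho,(z_j)_{j\in\mathcal J}\big):\rho+\sum_{j\in\mathcal J}\|z_j\|_p\le0\Big\}.$$
The cone $K$ is closed, convex and pointed, and $C_1=\Xi^{-1}(K)$. The map $\Xi$ vanishes at $(\hat r,\hat z)$ and is $C^{1,\alpha}$ near this point, because the nonsmooth terms cancel. Its derivative with respect to $(r,(z_j)_{j\in\mathcal J})$ is triangular with unit diagonal, so $\Xi'(\hat r,\hat z)$ is surjective. ∎
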